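# Sensor Noise Shrinks the Policy Space of DEC-POMDPs That Sense an Uncontrolled Process

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error-bounded algorithms for discounted DEC-POMDPs discard policies whose values can be matched within a tolerance $\beta$. We bound the number $N(\beta)$ of policies that remain distinguishable when agents sense an uncontrolled Markov chain through sensors that fail independently with constant probability. Agents may control their own local states, and the reward and an unobserved state component may depend on everyone's actions. Agents cannot signal to each other.

Let $H=1/(1-\gamma)$ be the effective horizon, and let $e^{-\sqrt H}\le\beta\le 1/H$. For every fixed model of this kind, we improve the general bound $\ln N(\beta)\le(1/\beta)^{O(H)}$ to $(1/\beta)^{O(\log H)}$. An example shows that this is tight.

If the failure probability and the chain's ratio mixing time are constants, and $H$ and $1/\varepsilon$ are given in unary, then $\varepsilon$-optimal planning takes quasi-polynomial space for any number of agents. The same problem is NEXP-hard if the mixing time may be logarithmic, or if the failure probability may be inverse polynomial.

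## 1. INTRODUCTION

The decentralized partially observable Markov decision process (DEC-POMDP) models a team whose members share a reward but observe the world separately. Finite-horizon planning is NEXP-complete [8], and approximation remains hard [21]. With discounting, dynamic programming and policy iteration reach any desired accuracy [14, 7], but the number of policies they generate can grow doubly exponentially with the number of backups. Memory-bounded methods [22] avoid this growth by giving up the guarantee.

Dibangoye, Mouaddib and Chaib-draa [10] sought to have both scalability and a guarantee. They prune policy nodes with a tolerance $\beta$, and they attribute their empirical success to low-dimensional structure in the distributions over histories. Their work raises a basic question. *Which property of a model ensures that few policies need to survive pruning?*

In this paper, we show that sensor noise is such a property when the sensed process is uncontrolled. This setting covers the sensor networks that [10] names as a future application, provided the sensors are noisy. We prove the following.

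- For every fixed noisy sensing model, the logarithm of the number of $\beta$-distinguishable policies is quasi-polynomial in $H/\beta$ (Theorems 1 and 2). It can be exponential in $H$ without noise, or with signalling (Proposition 1).
- Dynamic programming with a simple merging rule inherits this bound, without being told anything about the noise (Theorem 3). The bound is tight for $e^{-\sqrt H}\le\beta\le1/H$, even for pruning rules that only preserve approximate best responses (Theorem 5).
- With constant noise and constant mixing time, and with $H$ and $1/\varepsilon$ in unary, planning takes quasi-polynomial space (Theorem 4). Logarithmic mixing time or inverse-polynomial noise makes it NEXP-hard (Theorem 6).

These results are a metric counterpart of the low-dimensionality observation in [10]. We bound a number of policies rather than a linear dimension.

The proof does not shorten the agents' memory. Only the sensed process has to mix, and the reward may depend on the entire past. Instead, we imitate a policy by best responses to a few sampled partner policies, imitate those in the same way, and continue recursively. Each level of this recursion passes through a noisy sensor. We couple the samples so that, after logarithmically many levels, all histories are mapped into a small set. The original policies are needed only on that set.

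## 2. BACKGROUND AND RELATED WORK

We first define the model and the quantity to be bounded, and then discuss earlier work.

### 2.1 The DEC-POMDP Model

There are $n\ge2$ agents, a finite state set $S$, joint actions $A=\prod_iA^i$ and joint observations $\Omega=\prod_i\Omega^i$. The dynamics are given by a kernel $p(s',\omega\mid s,a)$. Rewards satisfy $|R(s,a)|\le1$, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$.

A policy $\pi^i$ maps agent $i$'s observation sequences to actions. We use the normalized value
$$v(s,\pi)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\;\Big|\;s_0=s\Big]\in[-1,1].$$
The planning problem is to maximize its average under an initial belief $b_0$.

#### 2.1.1 Noisy Sensing

In a *sensing model*, a state is a tuple $s=(z,c,\ell^1,\dots,\ell^n)$. Here $z\in Z$ is the *ambient state*, $\ell^i$ is agent $i$'s *local state*, and $c$ is a hidden *coupling state*. Under joint action $a$, one step proceeds as follows.

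1. The ambient state moves to $z'\sim P_Z(\cdot\mid z)$.
2. Independently for each agent, $(\ell'^i,\omega^i)\sim Q^i(\cdot\mid\ell^i,a^i,z')$.
3. The coupling state $c'$ is drawn from an arbitrary kernel given $(s,a,z',\ell',\omega)$.

The reward is arbitrary. Networked distributed POMDPs [18] have this form with $c$ absent, once the previous ambient value is included in $z$.

The model is *$\eta$-noisy*, where $0<\eta\le1/2$, if there are kernels $Q^i_0,Q^i_1$ with
$$Q^i(\cdot\mid\ell,a,z)=\eta\,Q_0^i(\cdot\mid\ell,a)+(1-\eta)\,Q_1^i(\cdot\mid\ell,a,z).$$
Thus each sensor *fails*, and ignores $z$, with probability $\eta$. The agent need not notice a failure. The condition holds for some $\eta>0$ whenever local transitions ignore $z$ and all observation probabilities are positive.

The model is *$k$-mixing* if
$$\Pr(z_{t+k}=y''\mid z_t=y)\ \ge\ 0.9\,\Pr(z_{t+k}=y''\mid z_t=y')\tag{1}$$
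for every starting value $z_0$, every time $t$, all $y,y'$ that have positive probability at time $t$, and all $y''$. "Mixing time" always refers to this ratio condition. Every irreducible finite chain satisfies it for some $k$.

#### 2.1.2 Distinguishable Policies

For two policies of agent $i$, define
$$d^i(\pi,\pi')=\sup_{s,\pi^{-i}}\big|v(s,\pi,\pi^{-i})-v(s,\pi',\pi^{-i})\big|.$$
Let $N(\beta)$ be the largest size of a set of policies of one agent whose pairwise distances all exceed $\beta$. For $0<\beta\le1/2$, put
$$T=\lceil H\ln(8/\beta)\rceil,\qquad \Lambda=n|S||A||\Omega|H/\beta .$$
Let $v_T$ be the value of the first $T$ steps. Then
$$|v-v_T|\le\gamma^T\le\beta/8.\tag{2}$$
For a fixed model, counting policy trees of depth $T$ gives $\ln N(\beta)\le(1/\beta)^{O(H)}$. Our bounds use the quantity
$$B(\beta)=\exp\!\Big(C\,\eta^{-13k}\,\ln(2n)\,\ln(2|Z|)\,\ln T\,\ln\Lambda\Big),$$
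where $C$ is a sufficiently large absolute constant.

### 2.2 Related Work

Approximate pruning for DEC-POMDPs appears in [2, 10], and error-bounded search over occupancy states appears in [9]. These works control the loss caused by an approximation. We bound how many policies remain, and our proofs do not use their error bounds.

Known reductions in complexity rest on other assumptions. Transition-independent DEC-MDPs are NP-complete because each agent observes its own independent state [5]. Informative observations permit quasi-polynomial planning for one agent [13, 11] and for agents who share information [17]. Decoupled dynamics have been used to learn Nash equilibria [16]. In our setting, agents share nothing, their observations are correlated at every step, and we seek the global optimum.

The closest proof technique is that of Aaronson, Impagliazzo and Moshkovitz [1]. They approximate one-shot games with *independent* questions by best responses to a sample. The spectral algorithm of [4] allows certain correlated questions, but its time is exponential in a power of the number of answers. Here an answer is an action sequence, so that time is doubly exponential in $T$. Planning also requires that actions not depend on future observations. We handle this by approximating every policy against all partners at once.

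We borrow three further ideas. Minimax followed by sampling comes from the regularity lemma of Trevisan, Tulsiani and Vadhan [23]. Composing random maps until they coalesce comes from Propp and Wilson [20]. Contracting disagreements by resampling long blocks is standard for spin systems [12].

## 3. A COMPACT REPRESENTATION OF POLICIES

This section introduces *sketches*, short descriptions that reproduce the values of a policy. Until Theorem 1, we fix an $\eta$-noisy, $k$-mixing sensing model, a tolerance $\beta$ and an initial state $s$.

### 3.1 Sketches

We first rewrite the first $T$ steps as a one-shot game.

**Outcomes.** An outcome $\xi$ has the following independent parts.

- The ambient path $z_0,\dots,z_T$. We pad it with a fixed dummy symbol at all other integer times. The padded path is a time-inhomogeneous Markov chain, and it still satisfies (1).
- For each agent, independent failure bits $F^i_t$ for $1-4k\le t\le T+4k$, each equal to $1$ with probability $\eta$.
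- For each agent and each $t\in[1,T]$, a *seed*. This is a table containing one independent draw from each of the distributions $Q^i_0(\cdot\mid\ell,a)$ and $Q^i_1(\cdot\mid\ell,a,z)$.

At time $t$, agent $i$'s new local state and observation are read from its seed. We use the $Q_0^i$ entry if $F^i_t=1$ and the $Q_1^i$ entry otherwise. This reproduces the model's dynamics.

**Types.** A *window* of agent $i$ is an interval $[t+1,t+4k]$ that meets $[1,T]$, on which $F^i=1$, and for which $F^i_t=F^i_{t+4k+1}=0$. The times $t$ and $t+4k+1$ are its *anchors*. An agent's windows are disjoint, and none contains an anchor of another.

The *type* $x^i$ consists of agent $i$'s failure bits, its seeds, and the ambient path with the entries in its windows deleted. Let $X^i$ be the set of types of positive probability. A type reveals more than the agent actually knows, since it hides only runs of exactly $4k$ failures.

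**Payoffs.** A *label* of agent $i$ is an action sequence $\alpha^i\in(A^i)^T$. Deleted entries occur only at failures, so $x^i$ and $\alpha^i$ determine the agent's local states and observations. Let $u(\xi,\alpha)\in[-1,1]$ be the normalized $T$-step return for outcome $\xi$ and joint label $\alpha$, averaged over the coupling state.

A *strategy* maps types to distributions over labels. It is *pure* if these are point masses. Extend $u$ multilinearly and put
$$U(f)=\mathbb E_\xi\,u\big(\xi,f^1(x^1),\dots,f^n(x^n)\big).$$
Each policy $\pi^i$ induces a pure strategy $f[\pi^i]$. The coupling state affects no observation, so $v_T(s,\pi)=U(f[\pi^1],\dots,f[\pi^n])$.

For strategies $f,g$ of one agent, let
$$D(f,g)=\max_h|U(f,h)-U(g,h)|,$$
where $h$ ranges over pure strategy profiles of the other agents. By multilinearity, the same bound covers all their strategies.

**Samplers.** A *sampler* for agent $i$ is a random map $\varphi$ from $X^i$ to outcomes such that, for each $x$, the outcome $\varphi(x)$ has the law of $\xi$ given $x^i=x$. We write $\varphi_j(x)$ for agent $j$'s type in $\varphi(x)$. We fix one sampler per agent, to be constructed after Lemma 2.

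**Sketches.** Fix an integer $K$. A sketch of depth $0$ is a pure strategy. A sketch of depth $r+1$ for agent $i$ is a $K\times K$ array of *terms*. A term consists of

- a sign $\sigma\in\{-1,1\}$,
- a realization $\varphi$ of agent $i$'s sampler, and
- a sketch $G^j$ of depth $r$ for every $j\ne i$.

The term's *score* for label $\alpha$ at type $x$ is
$$w(x,\alpha)=\sigma\,u\big(\varphi(x),\ \alpha,\ (G^j(\varphi_j(x)))_{j\neq i}\big).$$
At type $x$, each row selects the first label that maximizes the sum of its $K$ scores. The sketch plays the label of a uniformly random row, and so defines a strategy. We view a sketch as a tree whose leaves are its sketches of depth $0$.

### 3.2 Theoretical Analysis

We show first that sketches are accurate, and then that their leaves are read at few types. Put $m=\ln(2|A|^T)$ and $\delta=\sqrt{2m/K}$. We use the following standard consequence of Hoeffding's lemma.

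(∗) The average of $K$ independent random vectors with at most $|A|^T$ coordinates, all in $[-1,1]$, has expected sup-norm distance at most $\delta$ from its mean.

**LEMMA 1.** *For every pure strategy $f$ and every $r$, there is a random sketch $G$ of depth $r$ such that $\mathbb E\,D(f,G)\le(2n)^r\delta$. Along each fixed root-to-leaf path of $G$, the maps are independent copies of the corresponding agents' samplers.*

PROOF. We prove the claim by induction, with error $e_0=0$ and $e_{r+1}=2(n-1)e_r+2\delta$. This recurrence gives $e_r\le(2n)^r\delta$. For $r=0$, take $G=f$. Assume the claim at depth $r$ for all agents, and let $f$ belong to agent $i$.

*Step 1: matching one test.* Let $\lambda$ be a distribution over pairs $(\sigma,h)$, where $\sigma$ is a sign and $h$ is a pure profile of the other agents. Put $U_\lambda(g)=\mathbb E_\lambda[\sigma U(g,h)]$.

Generate a term as follows. Draw $(\sigma,h)\sim\lambda$, draw the depth-$r$ sketch $G^j$ of each $h^j$, and draw $\varphi$ independently. Let $W_\lambda(g)$ be the expectation of $w(x,g(x))$ over this term and an independent type $x$. Because $\varphi$ is a sampler,
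$$W_\lambda(g)=\mathbb E\big[\sigma\,U(g,(G^j)_{j\ne i})\big].$$
Replacing each $G^j$ by $h^j$, one agent at a time, gives
$$|W_\lambda(g)-U_\lambda(g)|\le(n-1)e_r\quad\text{for every }g.\tag{3}$$

Form a row from $K$ independent terms. Let $\widehat W$ be the empirical version of $W_\lambda$, and let $\psi$ be the row's pure strategy, which maximizes $\widehat W$. Applying (∗) at each type gives
$$\mathbb E\,W_\lambda(\psi)\ \ge\ \mathbb E\,\widehat W(\psi)-\delta\ \ge\ \mathbb E\,\widehat W(f)-\delta\ =\ W_\lambda(f)-\delta .$$
Let $g_\lambda=\mathbb E\,\psi$. By (3),
$$U_\lambda(f)-U_\lambda(g_\lambda)\le2(n-1)e_r+\delta.\tag{4}$$

*Step 2: matching all tests.* The strategy $g_\lambda$ is a polynomial function of $\lambda$, so the convex hull $\mathcal C$ of all the $g_\lambda$ is compact. Moreover, $D(f,g)=\max_\lambda\,(U_\lambda(f)-U_\lambda(g))$. By the minimax theorem and (4), some $g\in\mathcal C$ satisfies
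$$D(f,g)\le2(n-1)e_r+\delta .$$
Write $g$ as a finite mixture of strategies $g_\lambda$.

*Step 3: sampling the mixture.* Build $G$ from $K$ independent rows. For each row, draw $\lambda$ from this mixture and proceed as in Step 1. For a fixed outcome $\xi$, the rows give independent vectors
$$\big(u(\xi,\psi(x^i),\alpha^{-i})\big)_{\alpha^{-i}}$$
with mean $\big(u(\xi,g(x^i),\alpha^{-i})\big)_{\alpha^{-i}}$. Applying (∗) and averaging over $\xi$ yields $\mathbb E\,D(g,G)\le\delta$. Hence $\mathbb E\,D(f,G)\le e_{r+1}$.

Finally, each term's map is drawn independently of its sub-sketches. Given $h^j$, the maps along a path in $G^j$ are independent samplers, and their joint law does not depend on $h^j$. This proves the independence claim. □

To construct the samplers, we must refill deleted windows. Divide a window $[t+1,t+4k]$ into its *middle* $[t+k,t+3k+1]$ and two *margins* of length $k-1$. A *bridge table* assigns a filling of the window to every possible pair of anchor values. It is *split* if the middle is the same for all pairs and each margin depends only on its adjacent anchor.

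**LEMMA 2.** *For each $t$, there is a random bridge table that is split with probability at least $0.81$, and in which each entry has the conditional law of the ambient path given the corresponding anchor values.*

PROOF. Let $y,y'$ be the anchor values. Let $w$ be a middle segment of positive probability, with first entry $w_-$ and last entry $w_+$. The Markov property gives
$$\Pr(w\mid y,y')=\Pr(w)\cdot\frac{\Pr(w_-\mid y)}{\Pr(w_-)}\cdot\frac{\Pr(y'\mid w_+)}{\Pr(y'\mid y)} .$$
The first denominator is an average of $k$-step probabilities of reaching $w_-$ from states possible at time $t$. The second is an average of $k$-step probabilities of reaching $y'$ from states possible at time $t+3k+1$. By (1), both ratios are at least $0.9$. Thus $\Pr(w\mid y,y')\ge0.81\Pr(w)$.

With probability $0.81$, draw a single $w$ from $\Pr(w)$. Then draw one left margin for each $y$, conditionally on $(y,w_-)$, and one right margin for each $y'$, conditionally on $(w_+,y')$. This table is split.

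Otherwise, treat each pair separately. Draw $w$ from $(\Pr(w\mid y,y')-0.81\Pr(w))/0.19$, and draw the margins from the same conditional laws. Combining the two cases, every entry has the required law. □

Agent $i$'s sampler consists of independent bridge tables, one for each window position, together with fresh failure bits and seeds for all other agents. On input $x$, it keeps agent $i$'s own bits and seeds and fills each window from the table for that position. Given the undeleted entries, the contents of the windows are independent and depend only on their anchors. So this is indeed a sampler. The same tables, bits and seeds serve every input $x$.

**LEMMA 3.** *Let $i_0,\dots,i_r$ be agents, with consecutive ones distinct. Let $\varphi^1,\dots,\varphi^r$ be independent samplers, where $\varphi^j$ belongs to agent $i_{j-1}$. Put $q=\eta^{4k}/10$, and suppose that $r-1\ge 2q^{-1}\ln T$. Then the map $\Psi=\varphi^r_{i_r}\circ\cdots\circ\varphi^1_{i_1}$ satisfies, for every integer $d\ge1$,*
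$$\Pr\big(|\Psi(X^{i_0})|>|Z|^{8krd}\big)\le e^{-q(r-1)d/2}.$$

PROOF. Let $z^j(x)$ be the ambient path produced by the $j$-th map when the original input is $x$. To obtain $z^{j+1}(x)$ from $z^j(x)$, we delete the windows that $\varphi^j$ drew for agent $i_j$ and refill them from the tables of $\varphi^{j+1}$. These windows and tables do not depend on $x$. They are also independent across the $r-1$ transitions.

We define sets $\Phi_j\subseteq[1,T]$ such that the entries of $z^j(x)$ outside $\Phi_j$ do not depend on $x$. Start with $\Phi_1=[1,T]$. Let $\Phi_{j+1}$ consist of the *children*, within $[1,T]$, of the times in $\Phi_j$. The children of $t$ are

- $t$ itself, if it lies in no window, and
- for each window anchored at $t$, the adjacent margin if that window's table is split, and the whole window otherwise.

These sets have the stated property, by induction.

A given interval of length $4k$ that meets $[1,T]$ is a window with probability $\theta=\eta^{4k}(1-\eta)^2\ge\eta^{4k}/4$. Since windows are disjoint, a time $t\in[1,T]$ lies in one with probability $4k\theta$. Its expected number of children is therefore at most
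$$1-4k\theta+2\theta\,(k+0.19\cdot4k)=1-0.48k\theta\le1-q .$$
It follows that
$$\mathbb E|\Phi_r|\le T(1-q)^{r-1}\le e^{-q(r-1)/2}.$$

Whether $t\in\Phi_{j+1}$ is determined by $\Phi_j\cap[t-4k,t+4k]$ and by that transition's bits and tables indexed in the same interval. Hence the event $t\in\Phi_r$ depends only on bits and tables indexed within distance $4k(r-1)$ of $t$. Within each residue class $I$ modulo $8kr$, these events are mutually independent.

If $|\Phi_r|>8krd$, some class contains at least $d$ elements of $\Phi_r$. A union bound over $d$-element subsets shows that this has probability at most
$$\sum_I\big(\mathbb E|\Phi_r\cap I|\big)^d\le\big(\mathbb E|\Phi_r|\big)^d\le e^{-q(r-1)d/2}.$$
Finally, the bits and seeds in $\Psi(x)$ are supplied by $\varphi^r$ and do not depend on $x$. Thus $z^r(x)$ determines $\Psi(x)$, and the image of $\Psi$ has at most $|Z|^{|\Phi_r|}$ elements. □

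The two estimates combine to give short descriptions.

**LEMMA 4.** *Every pure strategy $f$ has a sketch $G$ with $D(f,G)\le\beta/4$ whose strategy is specified by at most $B(\beta)/|S|$ bits.*

PROOF. Choose
$$r=1+\Big\lceil\frac{2\ln T}{q}\Big\rceil,\qquad K=\Big\lceil\frac{128\,m\,(2n)^{2r}}{\beta^2}\Big\rceil,\qquad M=(nK^2)^r,\qquad d=\Big\lceil\frac{2\ln(4M)}{q(r-1)}\Big\rceil .$$
A sketch of depth $r$ has at most $M$ terms and at most $M$ leaves. Draw $G$ from Lemma 1. Its expected error is at most $\beta/8$, so $D(f,G)\le\beta/4$ with probability at least $1/2$.

A leaf is evaluated only on the image of the composition of the maps above it. By Lemma 3 and a union bound, with probability at least $3/4$, all these images have size at most $J=|Z|^{8krd}$. Fix a sketch with both properties.

Store the sign and map of each term, and at most $J$ type-label pairs for each leaf. A map, a type or a label takes $(k\Lambda)^{O(1)}$ bits. The total is at most $MJ(k\Lambda)^{O(1)}$. The parameters satisfy
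$$r=O(q^{-1}\ln T),\quad \ln K=O(q^{-1}\ln(2n)\ln\Lambda),\quad \ln M=O(r\ln K),\quad d=O(q^{-1}\ln K).$$
The logarithm of the total length is therefore
$$O\big(kq^{-3}\ln(2n)\ln(2|Z|)\ln T\ln\Lambda\big).$$
Since $k\le\eta^{-k}$, we have $kq^{-3}\le1000\,\eta^{-13k}$. As $|S|\le\Lambda$, a large enough $C$ gives the claim. □

**THEOREM 1.** *Every $\eta$-noisy, $k$-mixing sensing model satisfies $\ln N(\beta)\le B(\beta)$ for $0<\beta\le1/2$.*

PROOF. Assign to each policy of agent $i$ one description from Lemma 4 for each initial state. There are at most $2^{B(\beta)}$ such tuples. If two policies receive the same tuple, their truncated values differ by at most $\beta/2$, from every state and against all partners. By (2), their distance is at most $3\beta/4$. So policies more than $\beta$ apart receive different tuples. □

For a fixed model, the mixing assumption can be removed.

**THEOREM 2.** *Fix all the data of an $\eta$-noisy sensing model except $\gamma$. The ambient chain may be any finite Markov chain. There is a constant $C'$, depending only on these data, such that for all $\gamma$ and all $0<\beta\le1/2$,*
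$$\ln N(\beta)\le\exp\big(C'\ln T\,\ln(H/\beta)\big).$$
*In particular, $\ln N(\beta)\le(1/\beta)^{O(\ln H)}$ when $H\ge2$ and $e^{-\sqrt H}\le\beta\le1/H$.*

PROOF. Choose $t_0=O(\ln(1/\beta))$ such that, from every start, $z_{t_0}$ is recurrent except with probability $\beta/16$. Condition on a prefix $z_0,\dots,z_{t_0}$ that ends in a recurrent state.

The conditioned process is a time-inhomogeneous Markov chain, and it is deterministic up to time $t_0$. At each later time, its possible states lie in one cyclic class of one closed communicating class. By the convergence theorem for finite chains, it satisfies (1) for some $k$ that depends only on $P_Z$. Lemmas 1–4 use only the Markov property and (1), so they apply to the conditioned game.

Assign to each policy one description for every initial state and every such prefix. There are at most $|S||Z|^{t_0}=\beta^{-O(1)}$ of these pairs. Two policies with the same descriptions have distance at most $\beta/2+2\beta/16+2\beta/8<\beta$. Counting descriptions gives the first bound. In the stated range, $\ln T=O(\ln H)$ and $\ln(H/\beta)\le2\ln(1/\beta)$, which gives the second. □

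The two logarithms in these bounds have different origins. The factor $\ln T$ is the depth of recursion needed for histories to coalesce. The factor $\ln\Lambda$ pays for the samples drawn at each level. No mixing is required of the local states or the coupling state, and their sizes enter only through $\ln\Lambda$.

## 4. ERROR-BOUNDED ALGORITHMS

We give two algorithms. The first uses only the bound on $N(\beta)$. The second searches over sketches directly and needs much less space. Throughout, $0<\varepsilon\le1$.

### 4.1 Dynamic Programming with Merging

A policy node specifies an action and a successor node for each observation. Algorithm 1 is a variant of approximate pruning [2, 10] in which a node is discarded only if a retained node has nearly the same values.

> **Algorithm 1.** Set $\beta=\varepsilon/(2nH)$. Let $\Pi^i_0$ contain one node that repeats a fixed action. For $\tau=1,\dots,T$:
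>
> 1. *(Backup)* For each agent, let $Y^i$ contain all nodes whose successors lie in $\Pi^i_{\tau-1}$.
> 2. *(Evaluation)* Compute $v(s,y)$ for all $s$ and all $y\in\prod_iY^i$.
> 3. *(Merging)* For each agent, greedily choose a maximal set $\Pi^i_\tau\subseteq Y^i$ whose pairwise distances exceed $\beta$. Here distances are measured only against partners in $\prod_{j\ne i}Y^j$.

**THEOREM 3.** *For every distribution over states and joint histories, some assignment of nodes in $\Pi_T^i$ to the histories of each agent $i$ is within $\varepsilon$ of the optimal continuation value. The number of arithmetic operations is polynomial in $\Lambda$ and $N(\beta)^{n|\Omega|}$. For a fixed noisy sensing model, it is at most $\exp\exp\big(O(\ln^2(2H/\varepsilon))\big)$.*

PROOF. The distance in Step 3 is at most $d^i$, so $|\Pi^i_\tau|\le N(\beta)$. Each backup therefore has at most $|A|N(\beta)^{n|\Omega|}$ joint nodes. Together with Theorem 2, this gives the time bounds.

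We claim that there are maps $g^i_\tau$ from agent $i$'s policies to $\Pi^i_\tau$ such that, for all $s$ and $\pi$,
$$\big|v(s,\pi)-v(s,g^1_\tau(\pi^1),\dots,g^n_\tau(\pi^n))\big|\le E_\tau,$$
where $E_0=2$ and $E_\tau=\gamma E_{\tau-1}+n\beta$. The case $\tau=0$ is immediate.

For the inductive step, keep each policy's first action and apply $g^i_{\tau-1}$ to each of its continuations. This yields nodes in the sets $Y^i$ and changes the value by at most $\gamma E_{\tau-1}$. By maximality, each node of $Y^i$ has a representative in $\Pi^i_\tau$ within distance $\beta$. Substitute these representatives one agent at a time. The partners always remain in the sets $Y^j$, so this costs at most $n\beta$.

Thus $E_T\le2\gamma^T+nH\beta\le\varepsilon$. The maps act on each agent separately and do not depend on $s$. We may therefore apply them to the optimal continuation policy of each individual history. □

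### 4.2 Planning in Quasi-Polynomial Space

A sketch cannot be executed as a policy, because a type contains hidden and future information. We use sketches only as stand-ins for partners, and replace them by genuine policies one at a time. Write $U_s$ and $f_s$ for the objects of Section 3.1 with initial state $s$.

> **Algorithm 2.** Set $\beta=\varepsilon/n$. For every tuple $(G^i_s)_{i,s}$ of descriptions in the format of Lemma 4, and for $i=1,\dots,n$, define $\pi^i$ to be a depth-$T$ policy that maximizes
> $$V_i=\sum_sb_0(s)\,U_s\big(f_s[\pi^1],\dots,f_s[\pi^i],G_s^{i+1},\dots,G_s^n\big),$$
> with ties broken by a fixed rule. Return the tuple with the largest $V_n$, together with that value.

The enumeration may include arbitrary bridge tables and seeds, since types and payoffs also make sense for outcomes of probability zero. A leaf returns a default label at unlisted types. After time $T$, the policies play a fixed action.

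**THEOREM 4.** *Given an $\eta$-noisy, $k$-mixing sensing model with explicit rational tables, together with $\eta$ and $k$, Algorithm 2 returns the optimal value within $\varepsilon$ and a description of an $\varepsilon$-optimal joint policy. It uses space polynomial in the input length and $B(\varepsilon/n)$. Each agent can compute its action from this description and its own history within the same space bound.*

*In particular, the space is quasi-polynomial if $\eta$ and $k$ are constants and $H$ and $1/\varepsilon$ are given in unary.*

PROOF. Let $\pi_*$ maximize the truncated value, and call that maximum $V_*$. Consider the tuple in which $G^i_s$ is the sketch of $f_s[\pi^i_*]$ from Lemma 4. Put $V_0=\sum_sb_0(s)U_s(G_s^1,\dots,G_s^n)$. Then $V_0\ge V_*-n\beta/4$.

At stage $i$, the policy $\pi^i_*$ is a candidate, and its sketch is accurate against all partners. Hence $V_i\ge V_{i-1}-\beta/4$, and so $V_n\ge V_*-\varepsilon/2$. For every tuple, $V_n$ is the truncated value of a genuine joint policy, so $V_n\le V_*$. Both error claims now follow from (2).

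It remains to bound the space. Outcomes and labels have length $(k\Lambda)^{O(1)}$. The payoff $u$ is computed by a forward recursion over the coupling state. A sketch is evaluated by a recursion of depth $r$ that loops over labels and reuses its space.

Let $h$ be a complete action-observation history of agent $i$. Consider the pairs $(s,\xi)$ for which the actions in $h$ produce the observations in $h$. Let $w_i(h)$ be the sum, over these pairs, of $b_0(s)\Pr(\xi\mid s)$ times the payoff when agent $i$ plays those actions and the others play as in $V_i$. This weight does not depend on $\pi^i$, and
$$V_i=\sum_{h\text{ consistent with }\pi^i}w_i(h).$$
A depth-first backward induction, which maximizes over actions and sums over observations, therefore finds the action of $\pi^i$ at any requested history. It calls the routines for $\pi^1,\dots,\pi^{i-1}$, and these calls nest to depth at most $n$. All numbers involved have a common denominator whose bit length is polynomial in the stated parameters. □

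## 5. LOWER BOUNDS

We now show that the count in Theorem 2 is tight, and that the assumptions cannot simply be dropped.

### 5.1 The Number of Policies

Consider the following two-agent *matching model*. The ambient states are independent uniform signs, and there is no other state. Each agent observes $z_t$ with probability $1/2$ and a fresh uniform sign otherwise. The actions are $-1,0,1$, and $R=a^1a^2$. This model is $1/2$-noisy and $1$-mixing. The two observations at each step have correlation $1/4$.

**THEOREM 5.** *In the matching model, let $H$ be sufficiently large and let $e^{-\sqrt H}\le\beta\le1/H$. Suppose a set $\Pi$ of policies of agent 1 contains a $\beta$-best response to every randomized policy of agent 2. Then $\ln|\Pi|\ge(1/\beta)^{(\ln H)/7}$. The same lower bound holds for $\ln N(\beta)$.*

PROOF. Put $t=\lfloor H/2\rfloor$, so that $\gamma^t\ge1/2$. Put $d=\lfloor\log_4(1/(14\beta))\rfloor$ and $M=\binom td$. Take independent standard Gaussians $\zeta_I$, indexed by the $d$-element subsets $I$ of $[1,t]$. On $\{-1,1\}^t$, define
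$$P(y)=M^{-1/2}\sum_{I}\zeta_I\prod_{j\in I}y_j ,$$
and let $g$ be $P$ clipped to $[-1,1]$. Agent 2 plays $0$ for $t$ steps. Having observed $y$, it then plays a random sign with mean $g(y)$ forever.

Agent 1 could use the same rule. In terms of the Fourier coefficients of $g$, the best-response value is therefore at least $\gamma^t\sum_I4^{-|I|}\hat g(I)^2$.

Each $P(y)$ is a standard Gaussian, so integration by parts gives $\mathbb E\langle g,P\rangle=\Pr(|P(y)|\le1)>2/3$. Also $\mathbb E\|P\|_2^2=1$. By Cauchy–Schwarz, $\mathbb E\sum_{|I|=d}\hat g(I)^2\ge4/9$. The best-response value thus has mean at least $(2/9)4^{-d}\ge3\beta$. It is at most $1$, so it is at least $2\beta$ with probability at least $\beta$.

A fixed policy of agent 1 earns $\langle h,g\rangle$, for some function $h$ with $|h|\le1$ that does not depend on $g$. As a function of $\zeta$, this value is odd and $M^{-1/2}$-Lipschitz. By Gaussian concentration, it reaches $\beta$ with probability at most $e^{-\beta^2M/2}$. A union bound gives
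$$|\Pi|\ge\beta\,e^{\beta^2M/2}.$$
For large $H$, we have $\tfrac12\ln(1/\beta)\le d\le\sqrt H$. Hence $M\ge(t/d)^d\ge H^{d/3}\ge(1/\beta)^{(\ln H)/6}$, and the first claim follows.

A maximal set of policies with pairwise distances above $\beta$ contains a policy within distance $\beta$ of every best response. It is therefore an admissible set $\Pi$. □

**PROPOSITION 1.** *Either of the following changes to the matching model gives $\ln N(1/4)\ge2^{\Omega(H)}$:*

*(a) both sensors are noiseless;*

*(b) agent 1's noisy sensor reads agent 2's last action instead of the ambient state.*

PROOF. Again let $t=\lfloor H/2\rfloor$.

(a) For $g:\{-1,1\}^t\to\{-1,1\}$, consider the policy that plays $0$ for $t$ steps and then plays $g(z_1,\dots,z_t)$ forever. Against a partner using $g$, the policies for $g$ and $g'$ differ in value by $2\gamma^t\Pr(g\ne g')\ge\Pr(g\neq g')$. The Gilbert–Varshamov bound gives $2^{\Omega(2^t)}$ functions, any two of which differ on at least a third of the inputs.

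(b) By the channel coding theorem, agent 2 can use $t$ steps to send any of $2^{\Omega(t)}$ messages with error probability at most $1/10$. For each table $g$ from messages to signs, let agent 1 play $0$ for $t$ steps and then play $g$ of the decoded message. If two tables differ at a message, let agent 2 send that message and then play $1$. The two values differ by at least $1.6\gamma^t>1/4$. □

### 5.2 Computational Hardness

The last result shows that the absence of signalling does not by itself make planning easier. Its proof uses the arithmetization of [3, 6] and two published facts.

*Tiling* (see [8]). The following problem is NEXP-complete. Given tiles $0,\dots,w-1$, horizontal and vertical compatibility relations, and $e$ in unary, decide whether the $2^e\times2^e$ grid has a valid tiling with tile $0$ at the origin.

*Low individual degree test* ([3, 19]; see [15, Theorem 1.2]). There is a constant $c_0$ with the following property. Let $0<\zeta\le1/2$, $\kappa\le(\zeta/(\nu\Delta))^{c_0}$ and $|\mathbb F|\ge(\nu\Delta/\zeta)^{c_0}$. Take a function $\mathbb F^\nu\to\mathbb F$, and assign a univariate polynomial of degree at most $\Delta$ to each axis-parallel line. Suppose they agree on all but a fraction $\kappa$ of the incident point-line pairs. Then the function agrees, on all but a fraction $\zeta$ of the points, with a polynomial of degree at most $\Delta$ in each variable.

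**THEOREM 6.** *For two-agent sensing models with $H$ and $1/\varepsilon$ in unary, approximating the optimal value within $\varepsilon$ is NEXP-hard in each of these cases:*

*(a) $\eta=1/2$, and $k$ is logarithmic in the input length;*

*(b) $k=1$, and $\eta$ is inverse polynomial in the input length.*

PROOF. *Arithmetization.* Let $\mathbb F$ be a prime field of sufficiently large polynomial size, and put $\nu=4e$. Write $x=(x_{\rm L},x_{\rm R})\in\mathbb F^\nu$, with the two halves interleaved. A Boolean $x$ names a pair of grid cells.

Let $\rho_1,\dots,\rho_4$ be the multilinear extensions of the indicators of four conditions: the cells are equal; the second is the right neighbour of the first; the second is the upper neighbour of the first; the first is the origin. Let $\rho_5=\rho_6=1$. With low-order bits first, each indicator has a read-once branching program of constant width. Hence each $\rho_j(x)$ can be computed in one pass while storing $O(1)$ field elements.

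Choose polynomials $P_j(a,b)$ of degree at most $w$ in each variable. On pairs of tiles, $P_1,\dots,P_4$ vanish exactly when, respectively, $a=b$, the pair is horizontally compatible, the pair is vertically compatible, and $a=0$. Put $P_5=\prod_{t<w}(a-t)$ and $P_6=\prod_{t<w}(b-t)$.

A tiling exists if and only if there are polynomials $f,g,h_{jl}$ with
$$\rho_j(x)\,P_j\big(f(x_{\rm L}),g(x_{\rm R})\big)=\sum_{l=1}^\nu x_l(x_l-1)\,h_{jl}(x),\qquad j=1,\dots,6.\tag{5}$$
Indeed, on Boolean points, (5) says that $f=g$ is a valid tiling. Conversely, take $f=g$ to be the multilinear extension of a tiling, and obtain the $h_{jl}$ by division. These polynomials have degree at most $\Delta=w+1$ in each variable.

*The model.* The ambient chain contains a clock. It emits independent uniform elements $x_1,\dots,x_\nu$, holds each for $k$ steps, and then idles. This chain is $k$-mixing. Each sensor shows the current element, or a blank with probability $\eta$. Choose $\eta$ and $k$ with $1/(2\nu)\le\eta^k\le1/\nu$, which is possible in both (a) and (b).

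Let $\mathcal E$ be the event that agent 1 sees every coordinate and agent 2 misses exactly one, with index $l_*$. Then $\Pr(\mathcal E)\ge\frac12(1-1/\nu)^{2\nu}\ge1/32$.

The agents now use their actions to write field elements on a fixed schedule. Agent 1 writes values for $f$ and $g$. Then, for each $l$, it writes a copy $x'_l$ of $x_l$ followed by values for $h_{1l},\dots,h_{6l}$. Agent 2 accompanies each of the $6\nu+2$ function values with the coefficients of a univariate polynomial of degree at most $\Delta$.

The coupling state accepts if $\mathcal E$ holds and the following checks pass.

1. The fingerprints $\sum_lx_ly^l$ and $\sum_lx'_ly^l$ agree, where $y\in\mathbb F$ is a hidden uniform element chosen at the start.
2. The written values satisfy (5), with $x'$ in place of $x$ on the right.
3. Each polynomial of agent 2, evaluated at $x_{l_*}$, equals the corresponding value of agent 1.
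4. The polynomial for $f$ is constant if $l_*$ belongs to $x_{\rm R}$, and the polynomial for $g$ is constant if $l_*$ belongs to $x_{\rm L}$.

These checks need $O(1)$ field elements and counters, so the model has polynomial size. From a fixed polynomial time $T_0$ onward, the reward is $1$ if the coupling state accepted. All other rewards are $0$. Take $H=2T_0$. The value is $\gamma^{T_0}\Pr(\mathcal E)$ times the acceptance probability given $\mathcal E$. The factor $\gamma^{T_0}\Pr(\mathcal E)$ is known and is at least $1/64$.

*The gap.* If a tiling exists, the agents answer with the polynomials in (5) and their restrictions to lines. They are then always accepted on $\mathcal E$.

Conversely, suppose the acceptance probability given $\mathcal E$ is at least $1-\kappa$, for a sufficiently small inverse polynomial $\kappa$. Given $\mathcal E$, the point $x$ and the index $l_*$ are uniform and independent. By averaging, fix one pattern of blanks for agent 1 and, for each $l_*$, one pattern for agent 2. Agent 1's answers are now functions of $x$. Agent 2's answers are functions of the line through $x$ in direction $l_*$.

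Apply the degree test, using check 3, to each function with $\zeta=1/(10(6\nu+2))$. Outside a common set containing at most a tenth of the points, all of agent 1's function values agree with polynomials of individual degree at most $\Delta$.

A false copy $x'$ passes check 1 with probability at most $\nu/|\mathbb F|\le1/2$. So $x'=x$ on all but a fraction $2\kappa$ of the points. By check 2, the polynomials satisfy the equations in (5) on more than half of $\mathbb F^\nu$. By the Schwartz–Zippel lemma, they satisfy them identically.

It remains to check that $f$ and $g$ depend on the correct variables. Take a random line in the direction of a fixed coordinate of $x_{\rm R}$, and two independent points on it. By checks 3 and 4, the polynomial for $f$ has the same value at both points with probability at least $1-2\nu\kappa-1/5>1/2$. By Schwartz–Zippel, it does not depend on that coordinate. The same argument applies to $g$, so a tiling exists.

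The optimal values for instances with and without a tiling therefore differ by at least $\kappa/64$. Any inverse polynomial $\varepsilon\le\kappa/200$ distinguishes them. □

At constant noise, Theorems 4 and 6 identify the scale of mixing time at which the reduction from NEXP appears. For inputs of length $L$, with $H$ and $1/\varepsilon$ in unary, mixing time $o(\log L)$ permits planning in space $\exp(L^{o(1)})$. Mixing time $O(\log L)$ already allows NEXP-hardness.

## 6. CONCLUSION

For a fixed model in which agents sense an uncontrolled process through noisy sensors, the number of distinguishable policies is exponential in a quasi-polynomial of $H/\beta$. Without the noise, it can be doubly exponential in $H$. This gives a class of models in which error-bounded pruning provably avoids the doubly exponential dependence on the horizon. With constant noise and mixing time, it also gives planning in quasi-polynomial space.

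The results are asymptotic. The factor $\eta^{-13k}$ is large, and we make no claim about practical running times. Algorithm 2 returns a program that computes actions, which need not be a small finite-state controller. Theorem 5 shows that the number of policies is tight, but it does not rule out a polynomial-space planner at constant noise and mixing time. Whether such a planner exists remains open.
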